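# Learning Curves for Similarity are Determined by the Dissimilar Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner receives $m$ pairs labeled similar or dissimilar, and nothing is assumed about the distribution of the similar ones. We show that for every hypothesis class the minimax excess risk equals the amount by which the class can overfit the dissimilar pairs alone, up to one logarithm and a term of order $m^{-1/2}$. The result extends to dissimilar pairs made of independent inputs with unknown distributions. In that case we find the worst-case learning curve. For classes whose elementary verifiers have bounded VC-dimension it is $m^{-1/(d+2)}$ up to logarithms, where $d$ is the size of the largest grid on which the class realizes every permutation matrix. The exponent is optimal for every $d$, even for noise-free multi-category tasks. It comes from a sharp analogue of Sauer's lemma for permutations.

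**Keywords:** learning similarity, minimax risk, improper learning, transfer learning

## 1. Introduction

Similar and dissimilar pairs have very different origins. Two images of the same face are tied together by a mechanism which we do not understand and would like to learn. Two images of different faces are usually just two images picked at random. We know almost nothing about the first kind of pair and a good deal about the second.

Maurer (2008) bounds the risk of a learned similarity by uniform convergence over both kinds of pairs. He remarks that such bounds apply a symmetric theory to an asymmetric problem, and he asks why similarity transfers so well to new categories. This paper determines what the asymmetry is worth. Uniform convergence is needed for only one kind of pair and in only one direction, and there it is also necessary.

### 1.1 The Framework

**Assumption 1:** There is a measurable input space $\mathcal X$ and a probability measure $\rho$ on $\mathcal X^2\times\{-1,1\}$, the *pair oracle*. A draw $(z,r)$ declares the pair $z$ similar if $r=1$ and dissimilar if $r=-1$. We say that $\rho$ has *impostor law* $Q$ if $\rho(\cdot\times\{-1\})$ is a multiple of the probability measure $Q$.

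**Assumption 2:** There is a nonempty class $\mathcal H$ of measurable hypotheses $f:\mathcal X^2\to\{0,1\}$. To avoid questions of measurability, $\mathcal H$ or $\mathcal X$ is countable.

A *verifier* is a function $g:\mathcal X^2\to[0,1]$, read as the probability of answering "similar". Its risk is its error probability
$$R(g)=\Pr\{r=1\}-\mathbb E[r\,g(z)].$$
A learner maps a sample $S\sim\rho^m$, where $m\ge2$, to a verifier $g_S$. Internal randomness can be averaged out, so we take learners to be deterministic. For a family $\mathcal Q$ of impostor laws the *learning curve* is
$$\mathcal E_m(\mathcal H,\mathcal Q)=\inf_{\text{learners}}\ \sup_\rho\Big(\mathbb E R(g_S)-\inf_{f\in\mathcal H}R(f)\Big),$$
where $\rho$ ranges over all oracles with impostor law in $\mathcal Q$. Both the frequency and the distribution of similar pairs are arbitrary.

### 1.2 The Minimax Risk

For $z_1,\dots,z_m$ drawn independently from $Q$ define the *one-sided deviation*
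$$\Delta_m(\mathcal H,Q)=\mathbb E\sup_{f\in\mathcal H}\Big(\frac1m\sum_{i=1}^m f(z_i)-Qf\Big),\qquad Qf=\int f\,dQ .$$

**Theorem 1** *There is an absolute constant $C$ such that for all $\mathcal H$, $Q$ and $m$:*

*(i) $\mathcal E_m(\mathcal H,\{Q\})\le 3\Delta_m(\mathcal H,Q)+m^{-1/2}$.*

*(ii) $\Delta_m(\mathcal H,Q)\le C\big(\mathcal E_m(\mathcal H,\{Q\})+m^{-1/2}\big)\ln m$.*

*(iii) If $\mathcal H$ is closed under $f\mapsto1-f$, a single learner, which does not know $Q$, has expected excess risk at most $6\Delta_m(\mathcal H,Q)+m^{-1/2}$ for every $Q$ and every oracle with impostor law $Q$.*

Parts (ii) and (iii) determine the learning curve of a class closed under complements for every family $\mathcal Q$. The proof does not use that $z$ is a pair, so the theorem holds for binary classification on any domain.

The learner must be allowed to leave $\mathcal H$. Take $2K$ pairs of $Q$-measure zero, grouped in twos, and let each hypothesis accept exactly one pair from each group and nothing else. Then $\Delta_m=0$. Now let half of the examples be similar pairs, uniform on the support of an unknown hypothesis. For $K\gg m$ every learner with values in $\mathcal H$ has worst-case risk close to $1/4$ or more.

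### 1.3 Independent Impostors and Many Categories

Let $\Pi$ be the family of product measures on $\mathcal X^2$, and put $D_m(\mathcal H)=\sup_{Q\in\Pi}\Delta_m(\mathcal H,Q)$. Here neither knowledge of $Q$ nor closure under complements is needed.

**Theorem 2** *There is an absolute constant $C$ such that for all $\mathcal H$ and $m$*
$$\mathcal E_m(\mathcal H,\Pi)\le C\big(D_m(\mathcal H)+m^{-1/2}\big),\qquad D_m(\mathcal H)\le C\big(\mathcal E_m(\mathcal H,\Pi)+m^{-1/2}\big)\ln m .$$

A multi-category task is a distribution of inputs together with their categories. Its *balanced oracle* (Maurer, 2008, Section 5.1) is the equal mixture of the laws of two independent inputs, conditioned on equal and on unequal categories. Section 4.2 reduces this oracle to one with impostor law in $\Pi$.

We evaluate $D_m$ in terms of two numbers.

- The *slice dimension* of $\mathcal H$ is the supremum over $a\in\mathcal X$ of the VC-dimensions of $\{f(a,\cdot):f\in\mathcal H\}$ and $\{f(\cdot,a):f\in\mathcal H\}$. These are the classes of elementary verifiers built from the single example $a$.
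- The *matching dimension* is the largest $d$ for which there are $a_1,\dots,a_d,b_1,\dots,b_d\in\mathcal X$ such that the matrices $(f(a_i,b_j))_{ij}$, $f\in\mathcal H$, include all $d!$ permutation matrices.

**Theorem 3** *Let $v,d\ge1$.*

*(i) If $\mathcal H$ has slice dimension at most $v$ and matching dimension at most $d$, then $D_m(\mathcal H)$ and $\mathcal E_m(\mathcal H,\Pi)$ are at most*
$$C_d\,v^2\,m^{-1/(d+2)}\ln^2m .$$

*(ii) There is a class $\mathcal H$ of equivalence relations, with slice dimension $1$ and matching dimension at most $d$, such that $\mathcal E_m(\mathcal H,\Pi)\ge c\,m^{-1/(d+2)}$ for all $m$, where $c>0$ is absolute. The same lower bound holds for balanced oracles of tasks on which a member of $\mathcal H$ has risk zero, even if the input distribution is known.*

For an example let $\mathcal X$ be a countable subset of a Hilbert space. Let $\mathcal H$ consist of the relations $x'=F(x)$, where $F$ is any strictly monotone map, so that $\langle F(x)-F(y),x-y\rangle>0$ for $x\ne y$. This class can have infinite VC-dimension already on the line. Its slices contain at most one point, and the two permutation matrices on a $2\times2$ grid would require opposite signs of $\langle a_1-a_2,b_1-b_2\rangle$. It is therefore learned at rate $m^{-1/3}\ln^2m$, in any dimension and without smoothness or margin.

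The exponent in Theorem 3 comes from the following extremal result.

**Theorem 4** *Let $k,n\ge2$. Consider sets of permutations of $\{1,\dots,n\}$ whose restrictions do not include all $k!$ bijections between any two $k$-element sets. The largest size of such a set lies between*
$$\tfrac12e^{-n}\,n^{-n/k}\,n!\qquad\text{and}\qquad C_k^n\,n^{-n/k}\,n!\,.$$

Section 2 collects the tools. Section 3 proves Theorems 1 and 2, and Section 4 gives applications to operator-valued classifiers, multi-category tasks and transfer. Sections 5 and 6 prove Theorems 4 and 3, and Section 7 discusses related work.

## 2. Notation and Preliminary Results

We write $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive absolute constants, and $C_k$ denotes a constant depending only on $k$. Their values may change from line to line. The standard inequalities below can be found in Boucheron et al. (2013).

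### 2.1 Information

*Fano's inequality.* Let $i$ be uniform in $[M]$ and $S\sim\rho_i^m$. If $i$ can be recovered from $S$ with probability at least $3/4$, then for any $\rho_0$
$$\tfrac34\ln M\le\ln2+m\max_i KL(\rho_i\|\rho_0).\tag{1}$$

*The entropy inequality.* For probability measures $\mathbf P$ and $\mathbf Q$,
$$\mathbb E_{\mathbf Q}e^X\le1\quad\text{implies}\quad\mathbb E_{\mathbf P}X\le KL(\mathbf P\|\mathbf Q).\tag{2}$$

For a finite measure $a$ with total mass $|a|$ write $\bar a=a/|a|$. If $|a|\ge1$ and $u=da/db$, then $\ln(|b|/|a|)\le|b|/|a|-1$ gives
$$KL(\bar a\|\bar b)\le\int(u\ln u-u+1)\,db.\tag{3}$$
The integrand lies between $0$ and $(u-1)^2$.

### 2.2 Empirical Processes

Let $Q_m$ be the empirical measure of $m$ draws from $Q$. By Jensen's inequality $m\Delta_m$ is nondecreasing in $m$. For $M$ functions with $|u|\le1$ and $Qu^2\le t$, Bernstein's inequality gives
$$\mathbb E\max_u(Q_m-Q)u\le C\Big(\sqrt{t\ln M/m}+\ln M/m\Big).\tag{4}$$
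A class of VC-dimension $v$ has at most $(m+1)^v$ restrictions to $m$ points, and it satisfies $\mathbb E\sup_f|Q_mf-Qf|\le C\sqrt{v/m}$.

**Lemma 5** *Let $\mathcal H$ have slice dimension $v\le\infty$.*

*(i) For independent empirical measures $\mu_n$ and $\nu_n$,*
$$\mathbb E\sup_{f\in\mathcal H}|(\mu_n\otimes\nu_n)f-(\mu\otimes\nu)f|\le C\min\{1,\sqrt{v/n}\}.$$

*(ii) $\min\{1,\sqrt{v/m}\}\le4D_m(\mathcal H)+m^{-1/2}$.*

**Proof** Part (i) is essentially due to Livni and Mansour (2019). Write the difference of measures as $(\mu_n-\mu)\otimes\nu_n+\mu\otimes(\nu_n-\nu)$. Move the supremum inside the integrals over $\nu_n$ and $\mu$ respectively, and apply the VC bound to each slice.

Part (ii) is trivial for $v\le1$. Otherwise let $Q$ be uniform on $j=\min\{v,m\}$ shattered pairs within one slice. This is a product measure, and $\Delta_m=\frac{j}{2m}\mathbb E|B-m/j|$ with $B$ binomial$(m,1/j)$. For $1/m\le p\le1-1/m$ a binomial$(m,p)$ variable has mean absolute deviation at least $\sqrt{mp(1-p)/2}$ (Berend and Kontorovich, 2013). Hence $\Delta_m\ge\frac14\sqrt{j/m}$. ■

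### 2.3 Matchings and Containers

The elements of the grid $[n]^2$ are *cells*. A *matching* is a set of cells in distinct rows and distinct columns. It *spans* the subgrid formed by these rows and columns, and is a *perfect matching* of that subgrid. We identify permutations with perfect matchings of $[n]^2$.

Let $\sigma$ be a uniformly random permutation and $M\subseteq[n]^2$. A transposition changes $|M\cap\sigma|$ by at most $2$. Exposing $\sigma$ row by row and using Azuma's inequality gives, for any $K$ such sets,
$$\mathbb E\max_M\big(|M\cap\sigma|-|M|/n\big)\le\sqrt{8n\ln K}.\tag{5}$$

We will use the following container theorem of Campos and Samotij (2024, Theorem A).

**Theorem 6** *Let $\mathcal K$ be a family of $k$-element subsets of a finite set $V$, and let $0<\tau\le1/(8k^2)$. There is a family of sets $F\subseteq V$ with $|F|\le8k^2\tau|V|$, and for each of them a container $V(F)\subseteq V$, such that:*

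*(i) Every $W\subseteq V$ which includes no member of $\mathcal K$ satisfies $F\subseteq W\subseteq V(F)$ for some $F$ in the family.*

*(ii) For every container $\Gamma$ there is a family $\mathcal U$ of subsets of $\Gamma$, each with at least two elements, such that $\sum_{U\in\mathcal U}\tau^{|U|}\le\tau|\Gamma|$ and every member of $\mathcal K$ inside $\Gamma$ includes a member of $\mathcal U$.*

## 3. The Minimax Theorems

We first construct the learner. We then show that any successful learner forces one-sided uniform convergence.

### 3.1 A Leave-one-out Identity

Let $\mathcal F$ be a class of verifiers and $(z_1,r_1),\dots,(z_n,r_n)$ a sample from $\rho$. Let $\mathrm{pen}:\mathcal F\to[0,n]$ be a random penalty, independent of the sample, with
$$\mathbb E\,\mathrm{pen}(f)=n\,\mathbb E[f(z)1_{r=-1}].\tag{6}$$
For a finite multiset $A$ of pairs define
$$\Phi(A)=\sup_{f\in\mathcal F}\Big(\sum_{z\in A}f(z)-\mathrm{pen}(f)\Big).$$
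Let $A_t$ consist of the similar pairs before position $t$ and the dissimilar pairs after position $t$. The learner returns
$$g=\frac1n\sum_{t=1}^ng_t,\qquad g_t(z)=\Phi(A_t+z)-\Phi(A_t).$$
A pair is thus accepted to the extent that it would raise the best attainable score. Clearly $0\le g_t\le1$. Let $S_+$ and $S_-$ be the multisets of similar and dissimilar pairs in the sample.

**Lemma 7** $\ \mathbb ER(g)\le\inf_{f\in\mathcal F}R(f)+\frac1n\mathbb E\,\Phi(S_-)$.

**Proof** Let $B_t$ consist of the similar pairs in positions $\le t$ and the dissimilar pairs in positions $>t$. If $r_t=1$, then $B_t=A_t+z_t$ and $B_{t-1}=A_t$. If $r_t=-1$, then $B_t=A_t$ and $B_{t-1}=A_t+z_t$. In both cases $r_tg_t(z_t)=\Phi(B_t)-\Phi(B_{t-1})$, so
$$\sum_{t=1}^nr_tg_t(z_t)=\Phi(S_+)-\Phi(S_-).$$
Since $g_t$ is independent of $(z_t,r_t)$, the left side has expectation $n\mathbb E[rg(z)]$ for a fresh example $(z,r)$. By (6), $\mathbb E\Phi(S_+)\ge n\mathbb E[rf(z)]$ for every $f\in\mathcal F$. The claim follows from the definition of $R$. ■

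### 3.2 Upper Bounds

**Proof of Theorem 1 (i), (iii) and the first bound in Theorem 2** Apply Lemma 7 to $\mathcal H$ with $n=\lfloor m/2\rfloor\ge m/3$. The penalty is built from $n$ further examples, whose dissimilar pairs form the multiset $S'_-$. Put $N=|S_-|$ and $N'=|S'_-|$. We split $\Phi(S_-)$ into three terms:
$$\Phi(S_-)\le\sup_f\Big(\sum_{z\in S_-}f(z)-NQf\Big)+(N-N')_++\sup_f\big(N'Qf-\mathrm{pen}(f)\big).$$
Conditioning on $N$ shows that the first has expectation at most $m\Delta_m\le3n\Delta_m$. The second has expectation at most $\sqrt n/2\le n/\sqrt m$. The third depends on the penalty, and each of the following choices satisfies (6).

If $Q$ is known, take $\mathrm{pen}(f)=N'Qf$. The third term vanishes, which proves (i).

If $\mathcal H$ is closed under complements, take $\mathrm{pen}(f)=\sum_{z\in S'_-}f(z)$. Substituting $1-f$ for $f$ shows that the third term is distributed like the first, which proves (iii).

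If $Q\in\Pi$, take $\mathrm{pen}(f)=N'\hat Qf$, where $\hat Q$ is the product of the two empirical marginals of $S'_-$ (the penalty is zero if $N'=0$). By Lemma 5 the third term has expectation at most $Cn\min\{1,\sqrt{v/n}\}\le Cn(D_m+m^{-1/2})$. ■

### 3.3 The Converse

**Proof of Theorem 1 (ii)** Put $\varepsilon=\mathcal E_m(\mathcal H,\{Q\})+m^{-1/2}$. Fix a learner whose expected excess risk is at most $\varepsilon$ for every oracle with impostor law $Q$. Since $\Delta_m\le1$, we may assume $\varepsilon\le1/128$.

Let $f\in\mathcal H$ and $0<\theta\le1/2$, and let $U$ be a measure of mass at most $1$ concentrated on $\{f=1\}$. Let $a_{f,\theta,U}$ be the measure on labeled pairs which equals
$$(1+\theta(2f-1))Q+U\ \text{ on the label }1,\qquad Q\ \text{ on the label }-1 .$$
Its mass is between $1$ and $4$, and its normalization is an oracle with impostor law $Q$. For this oracle
$$R(g)-R(f)=\frac{\theta\,Q|g-f|+U(1-g)}{|a_{f,\theta,U}|}\ge0 .$$
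In particular $\mathcal E_m\ge0$, so that $m\varepsilon^2\ge1$. The learner's output satisfies
$$\theta\,\mathbb E\,Q|g-f|+\mathbb E\,U(1-g)\le4\varepsilon.\tag{7}$$
By (3) we also have
$$KL(\bar a_{f,\theta,0}\|\bar a_{h,\theta,0})\le8\theta^2Q|f-h|.\tag{8}$$

*Step 1: metric entropy.* Distances are measured in $L_1(Q)$. Let $t_j=2^{-j}$, and let $J$ be the largest index with $t_J\ge64\varepsilon$. Then $t_J<128\varepsilon$ and $J\le\ln m$. Let $\mathcal N_j$ be a maximal subset of $\mathcal H$ with mutual distances greater than $t_j$. Every hypothesis is within $t_j$ of $\mathcal N_j$, and $|\mathcal N_0|=1$.

Let $1\le j\le J$, and suppose that $f_1,\dots,f_M\in\mathcal N_j$ are within $2t_j$ of one member of $\mathcal N_{j-1}$. Use the oracles above with $U=0$ and $\theta=32\varepsilon/t_j$. Under the $i$-th oracle (7) gives $\mathbb EQ|g-f_i|\le t_j/8$. With probability at least $3/4$ the hypothesis $f_i$ is therefore the nearest of the $M$ to $g$. By (1) and (8),
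$$\tfrac34\ln M\le\ln2+16m\theta^2t_j\le Cm\varepsilon^2/t_j .$$
Summing over the scales gives
$$\ln|\mathcal N_j|\le Cm\varepsilon^2/t_j\qquad(j\le J).\tag{9}$$

*Step 2: chaining.* Link each member of $\mathcal N_j$ to a nearest member of $\mathcal N_{j-1}$. This produces at most $|\mathcal N_j|$ differences $u$, each with $Qu^2\le2t_j$. By (4) and (9) their expected maximal deviation is at most $C\varepsilon$. Hence $\Delta_m(\mathcal N_J,Q)\le C\varepsilon\ln m$.

For $f\in\mathcal H$ let $f^\circ$ be a nearest member of $\mathcal N_J$. Then
$$(Q_m-Q)f\le(Q_m-Q)f^\circ+t_J+Q_m\{f>f^\circ\}.$$
Given $\mathbf z=(z_1,\dots,z_m)\sim Q^m$, choose $f=f_{\mathbf z}$ to maximize the size of
$$I=\{i:f(z_i)>f^\circ(z_i)\}.$$
It remains to show that $\kappa=\mathbb E|I|$ is at most $Cm\varepsilon\ln m$. Metric entropy cannot show this, since it ignores sets of measure zero.

*Step 3: the overfitted points.* We present these points to the learner as rare similar pairs. It must then accept most of them after seeing only a few, which is impossible if they are numerous.

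Put $\beta=1/(2+2\ln m)$. On the disjoint union of the labeled pairs and the index set $[m]$ define two measures:

- $a_{\mathbf z}$ is $a_{f,1/2,0}$ together with mass $\beta/m$ on every index in $I$;
- $b_h$, for $h\in\mathcal N_J$, is $a_{h,1/2,0}$ together with mass $m^{-2}$ on every index.

Given $\mathbf z$, draw $\mathbf w=(w_1,\dots,w_m)$ independently from $\bar a_{\mathbf z}$. Let $T$ be the set of indices which occur in $\mathbf w$, so that $\mathbb E|T|\le\beta\kappa$. Replace every index $i$ in $\mathbf w$ by the example $(z_i,1)$ and run the learner to obtain $g$. Conditionally on $\mathbf z$, inequality (7) applies with $\theta=1/2$ and with $U$ placing mass $\beta/m$ at $z_i$ for each $i\in I$. Thus
$$\mathbb E\,Q|g-f|\le8\varepsilon,\qquad\mathbb E\sum_{i\in I}(1-g(z_i))\le4m\varepsilon/\beta.\tag{10}$$

Let $\mathbf P$ be the law of $(\mathbf z,h,\mathbf w)$, where $h=f^\circ$. Define a second law $\mathbf Q$ as follows: $\mathbf z\sim Q^m$, and independently of $\mathbf z$, $h$ is uniform in $\mathcal N_J$ and $\mathbf w\sim\bar b_h^m$. By (3),
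$$KL(\bar a_{\mathbf z}\|\bar b_{f^\circ})\le2t_J+\frac{\beta|I|}{m}\ln m+\frac1m .$$
The chain rule and (9) then give
$$KL(\mathbf P\|\mathbf Q)\le\ln|\mathcal N_J|+2mt_J+\beta\kappa\ln m+1\le Cm\varepsilon+\beta\kappa\ln m .$$

The function $\varphi=g(1-h)$ is determined by $h$, $\mathbf w$ and $(z_i)_{i\in T}$. Under $\mathbf Q$, conditionally on these variables, the remaining $z_i$ are independent with law $Q$. Since $0\le\varphi\le1$, we have $Qe^\varphi\le e^{2Q\varphi}$. So (2) applies to $X=\sum_{i\notin T}\varphi(z_i)-2mQ\varphi$. Under $\mathbf P$ we have $Q\varphi\le Q|g-f|+t_J$, and with (10) we obtain
$$\mathbb E\sum_{i\notin T}\varphi(z_i)\le Cm\varepsilon+\beta\kappa\ln m .$$
For $i\in I$ we have $\varphi(z_i)=g(z_i)$, so
$$|I|\le\sum_{i\in I}(1-g(z_i))+|T|+\sum_{i\notin T}\varphi(z_i).$$
Taking expectations gives $\kappa\le4m\varepsilon/\beta+Cm\varepsilon+\kappa/2$. Hence $\kappa\le Cm\varepsilon\ln m$. ■

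The second bound in Theorem 2 follows by taking the supremum over $Q\in\Pi$.

## 4. Applications

### 4.1 Operator-valued Classifiers

The roles of the two labels in Lemma 7 can be exchanged. This is useful for the classifiers of Maurer (2008), because similar inputs tend to be close. Let $\mathcal X$ lie in a separable Hilbert space, and let $\psi\ge1_{(-\infty,0]}$ have Lipschitz constant $L$. Write $\|\cdot\|_2$ for the Hilbert-Schmidt norm.

**Corollary 8** *For every $B>0$ there is a learner using $2n$ examples such that, for every oracle,*
$$\mathbb ER(g)\le\inf_{\|T^*T\|_2\le B}\mathbb E\,\psi\big(r(1-\|Tx-Tx'\|^2)\big)+2LB\sqrt{\frac{\mathbb E[\|x-x'\|^4\,1_{r=1}]}{n}} .$$

**Proof** Let $f_T(x,x')=\min\{1,\psi(1-\|Tx-Tx'\|^2)\}$. Since $f_T=1$ when $\|Tx-Tx'\|\ge1$, the risk of the verifier $1-f_T$ is at most the expected $\psi$-loss of $T$. Apply Lemma 7 with reversed labels to the functions $f_T$, using as penalty their sum over the similar pairs of a second sample. Return the complement of the result.

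By symmetrization the excess term is at most $\frac2n\mathbb E\sup_T\sum_{i:r_i=1}\epsilon_if_T(x_i,x_i')$, with independent random signs $\epsilon_i$. The quantity $\|Tu\|^2$ is the Hilbert-Schmidt inner product of $T^*T$ with $u\otimes u$, which has norm $\|u\|^2$. The contraction and Cauchy-Schwarz inequalities therefore bound the excess term by $\frac{2LB}{n}\mathbb E\big(\sum_{i:r_i=1}\|x_i-x_i'\|^4\big)^{1/2}$. Jensen's inequality finishes the proof. ■

The complexity term in Theorem 11 (i) of Maurer (2008) has the same form, but it sums over all pairs. Here the distances between different categories play no role and need not be bounded.

### 4.2 Multi-category Tasks

Consider a task with input distribution $\mu$, and let $\gamma<1$ be the probability that two independent inputs share a category. Let $P$ and $Q$ be the laws of the pair given equal and unequal categories. From $\mu\otimes\mu=\gamma P+(1-\gamma)Q$ we see that the risk under the balanced oracle is
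$$\frac12-\frac12(P-Q)g=\frac12-\frac{(P-\mu\otimes\mu)g}{2(1-\gamma)}.\tag{11}$$
Now replace every dissimilar pair in the sample by two fresh unlabeled inputs. This produces an oracle with impostor law $\mu\otimes\mu$. By (11), excess risks under the two oracles differ exactly by the factor $1-\gamma$.

If $\gamma\le1/2$ and unlabeled inputs are available, the upper bounds of Theorems 2 and 3 therefore hold for the balanced oracle at the cost of a factor $2$. They do not depend on the number of categories, so they apply when most categories have never been seen.

### 4.3 Transfer to Arbitrary Categories

For a learner who keeps learning, the similar pairs need not be random at all. In round $t$ the learner announces $g_t$, and an adversary then reveals a similar pair $z_t$, possibly from an entirely new category. The loss is $1-g_t(z_t)+Qg_t$: the false rejection plus the false acceptance rate under a fixed, known impostor law. The regret is the total loss minus that of the best fixed $f\in\mathcal H$.

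**Proposition 9** *The minimax regret over $m$ rounds is exactly $m\Delta_m(\mathcal H,Q)$.*

**Proof** Define $\Phi$ with $\mathrm{pen}(f)=mQf$. The regret equals $\Phi(z_1,\dots,z_m)-\sum_t(g_t(z_t)-Qg_t)$. If the $z_t$ are drawn independently from $Q$, its expectation is $m\Delta_m$ for every learner.

For the upper bound let $w_1,\dots,w_m$ be independent with law $Q$, and set
$$g_t(z)=\mathbb E_w\big[\Phi(z_{<t},z,w_{>t})-\Phi(z_{<t},w_{>t})\big],\qquad V_t=\mathbb E_w\Phi(z_{\le t},w_{>t}).$$
Then $g_t(z_t)-Qg_t=V_t-V_{t-1}$, so the regret is $V_0=m\Delta_m$ on every sequence. ■

Thresholded Mahalanobis distances in $\mathbb R^D$ have VC-dimension $O(D^2)$. Their regret is therefore at most $CD\sqrt m$ for every $Q$, with no margin assumption.

## 5. A Sauer Lemma for Permutations

Call a family $\mathcal G$ of matchings *$k$-free* if it is closed under subsets and no $k\times k$ subgrid has all of its perfect matchings in $\mathcal G$. A set of permutations has the property in Theorem 4 exactly when the subsets of its members form a $k$-free family.

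### 5.1 The Upper Bound

**Lemma 10** *For $k\ge2$ there is a constant $B=B_k\ge1$ with the following property. Let $\mathcal G$ be $k$-free and let $V\subseteq[n]^2$ satisfy $|V|\le pn^2$, where $0<p\le1$ and $p^kn\ge B$. Then there are sets $V(F)\subseteq V$ with $|V(F)|\le pn^2/2$ such that every $W\in\mathcal G$ inside $V$ satisfies $F\subseteq W\subseteq V(F)$ for some $F$ with $|F|\le Bp^{-k}$.*

**Proof** Put
$$\eta=\frac1{4(k+1)},\qquad\theta_1=\frac{2}{\eta pn},\qquad\theta_2=\frac1n\Big(\frac2{\eta p}\Big)^k,\qquad\tau=4k^4\theta_1\theta_2 .$$
Then $\theta_1\le\theta_2$. For large $B$ we have $k^2\theta_2\le1/4$, $\tau\le1/(8k^2)$ and $8k^2\tau|V|\le Bp^{-k}$. Apply Theorem 6 to the family $\mathcal K$ of $k$-cell matchings in $V$ which are not in $\mathcal G$. No member of $\mathcal G$ includes one of these. It remains to exclude a container $\Gamma$ with $|\Gamma|>pn^2/2$.

Suppose there is one, and let $\deg(b)$ be the number of its cells in column $b$. We draw a random subgrid in three steps.

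1. Draw a column $b_1$ with probability proportional to its degree.
2. Draw rows $\mathbf a=(a_1,\dots,a_k)$ independently and uniformly subject to $(a_i,b_1)\in\Gamma$.
3. Draw $b_2,\dots,b_k$ independently from the conditional law of $b_1$ given $\mathbf a$.

All cells $(a_i,b_j)$ lie in $\Gamma$. The joint law is invariant under permutations of the $a_i$ and, separately, of the $b_j$.

With probability at least $1-(k+1)\eta=3/4$ we have
$$\Pr(\mathbf a)\ge\eta n^{-k}\quad\text{and}\quad\deg(b_j)\ge1/\theta_1\ \text{ for all }j.\tag{12}$$
For such $\mathbf a$ and $b_j$,
$$\Pr(b_j\mid\mathbf a)=\frac1{|\Gamma|\deg(b_j)^{k-1}\Pr(\mathbf a)}\le\theta_2 .$$
So the probability that (12) holds and a row or column is repeated is at most $\binom k2(\theta_1+\theta_2)\le1/4$. Let $E$ be the event that (12) holds without repetitions. Then $\Pr(E)\ge1/2$.

The probability that $E$ holds and $(a_1,b_1),\dots,(a_j,b_j)$ are $j$ prescribed cells is at most $(\theta_1\theta_2)^{j-1}/|\Gamma|$. Indeed the first cell contributes $1/|\Gamma|$, each further row at most $\theta_1$, and each further column at most $\theta_2$. By symmetry, for a matching $U$ with $j\ge2$ cells,
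$$\Pr\{E\text{ and }U\text{ lies in the subgrid}\}\le\frac{k^{2j}(\theta_1\theta_2)^{j-1}}{|\Gamma|}\le\frac{\tau^{j-1}}{4|\Gamma|}.$$
On $E$ the subgrid contains a member of $\mathcal K$, because $\mathcal G$ is $k$-free. It therefore contains a matching from the family $\mathcal U$ of Theorem 6. Hence
$$\frac12\le\sum_{U\in\mathcal U}\frac{\tau^{|U|-1}}{4|\Gamma|}\le\frac14,$$
a contradiction. ■

**Proof of the upper bound in Theorem 4** We may assume $n\ge B$. Let $J\ge1$ be the least integer with $2^{kJ}B>n$. Given a perfect matching $W\in\mathcal G$, start from $V_0=[n]^2$ and $W_0=W$. For $i<J$ apply Lemma 10 to $V_i$ with $p=2^{-i}$ to obtain $F_i\subseteq W_i$, and set $V_{i+1}=V_i(F_i)$ and $W_{i+1}=W_i\setminus F_i$. Finally put $F_J=W_J$.

Then $W$ is the disjoint union of the sets $F_i\subseteq V_i$, and $V_i$ is determined by $F_0,\dots,F_{i-1}$. With $\lambda=n^{1/k-1}$ and $j=J-i$, the choice of $J$ gives
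$$|F_i|\le2n\,2^{-j},\qquad\lambda|V_i|\le Bn\,2^{j}.$$
For $0<x\le1$ we have $\sum_{F\subseteq V,\,|F|\le s}\lambda^{|F|}\le x^{-s}e^{x\lambda|V|}$. Take $x=4^{-j}$. The sum of $\lambda^{|F_i|}$ over the possible $F_i$, given its predecessors, is then at most $\exp\big(n2^{-j}(2j\ln4+B)\big)$. The product of these bounds over $j\ge0$ is at most $C_k^n$.

So $\mathcal G$ contains at most $C_k^n\lambda^{-n}$ perfect matchings, and $n^n\le e^nn!$ completes the proof. ■

**Corollary 11** *Let $\mathcal G$ be $k$-free in $[m]^2$ and let $\sigma$ be a uniformly random permutation. The probability that some $\ell$ cells of $\sigma$ can be partitioned into at most $q$ members of $\mathcal G$ is at most $\big(C_km(q/\ell)^{1+1/k}\big)^\ell$.*

**Proof** There are at most $(emq/\ell)^\ell$ ways to choose the rows and split them into parts of sizes $\ell_1,\dots,\ell_q\ge0$. Conditionally on the images of the parts, the restrictions of $\sigma$ are independent uniform bijections. By the upper bound in Theorem 4 they all lie in $\mathcal G$ with probability at most $C_k^\ell\prod_i\ell_i^{-\ell_i/k}$. Convexity of $x\ln x$ gives $\prod_i\ell_i^{\ell_i}\ge(\ell/q)^\ell$. ■

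### 5.2 The Lower Bound

For $\Gamma\subseteq[n]^2$ call a matching $W\subseteq\Gamma$ *good* if no $k$ of its cells span a subgrid contained in $\Gamma$. The good matchings form a $k$-free family. For if all perfect matchings of a $k\times k$ subgrid were good, the subgrid would lie in $\Gamma$, and then none of them would be good. The next lemma therefore completes the proof of Theorem 4.

**Lemma 12** *Let $n\ge2$ and $p=n^{-1/k}$. Some $\Gamma_n\subseteq[n]^2$ with $|\Gamma_n|\le3pn^2$ has at least $\frac12e^{-n}p^nn!$ good perfect matchings.*

**Proof** Include each cell in $\Gamma$ independently with probability $p$. Fix a perfect matching $W$ and condition on $W\subseteq\Gamma$, which has probability $p^n$. Any $k$ cells of $W$ fail to span a subgrid of $\Gamma$ with probability
$$1-p^{k(k-1)}=1-n^{1-k}\ge\exp(-2n^{1-k}).$$
There are at most $n^k/2$ such events. Also $|\Gamma\setminus W|\le2pn^2$ with probability at least $1/2$.

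All these events are decreasing in $\Gamma\setminus W$. By Harris' inequality they are positively correlated, so they hold together with probability at least $\frac12e^{-n}$. In that case $W$ is good, and $|\Gamma|\le3pn^2$ because $n\le pn^2$. Sum over $W$ and choose a $\Gamma$ which attains at least the expectation. ■

## 6. The Worst-case Learning Curve

Throughout this section $k=d+1$.

### 6.1 The Upper Bound

Identify subsets of $[m]^2$ with zero-one matrices. Call a family $\mathcal M$ of such matrices *tame* if:

- each row and each column takes at most $(m+1)^v$ values as the matrix ranges over $\mathcal M$;
- on no $k\times k$ subgrid do the restrictions of its members include all permutation matrices.

Put $\Lambda=(v+1)\ln(m+1)$.

**Lemma 13** *For tame $\mathcal M$ and an integer $u\ge1$ there is $\mathcal M_u\subseteq\mathcal M$ with $|\mathcal M_u|\le e^{\Lambda u}$ and the following property. For every $M\in\mathcal M$ and every nonempty set $I$ of rows, some $M'\in\mathcal M_u$ differs from $M$, in each column, in at most $\Lambda|I|/u$ rows of $I$.*

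**Proof** A *record* is a sequence of $u$ row indices together with the contents of these rows in some member of $\mathcal M$. There are at most $(m(m+1)^v)^u\le e^{\Lambda u}$ records. Let $\mathcal M_u$ contain one member consistent with each record.

Fix $M$ and $I$. As $j\in[m]$ and $M'\in\mathcal M$ vary, there are fewer than $e^\Lambda$ sets of the form $\{i\in I:M_{ij}\ne M'_{ij}\}$. A set with more than $\Lambda|I|/u$ elements is missed by $u$ independent uniform rows of $I$ with probability at most $e^{-\Lambda}$. So some sequence of $u$ rows meets all the large sets. The member of $\mathcal M_u$ which agrees with $M$ on these rows has the required property. ■

**Lemma 14** *Let $\mathcal M$ be tame and let $\ell\ge C_k\Lambda^2m^{k/(k+1)}$ be an integer, with $C_k$ sufficiently large. Suppose that $|M|\le\ell m/50$ for all $M\in\mathcal M$. Then for a uniformly random permutation $\sigma$*
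$$\Pr\{\exists M\in\mathcal M:|M\cap\sigma|\ge2\ell\}\le2e^{-\ell}.$$

**Proof** We may assume $2\ell\le m$. Take $u=\lfloor\ell/\Lambda\rfloor\ge\ell/(2\Lambda)$, so that $|\mathcal M_u|\le e^\ell$.

For $M'\in\mathcal M_u$ let $\mathcal G(M')$ consist of the matchings $W$, disjoint from $M'$, for which some member of $\mathcal M$ contains $W$ and agrees with $M'$ on the rest of the subgrid spanned by $W$. This family is closed under subsets. If it contained all perfect matchings of a $k\times k$ subgrid, then $M'$ would vanish there, and the witnessing members of $\mathcal M$ would restrict to all permutation matrices. So $\mathcal G(M')$ is $k$-free.

Suppose that $M$ contains $2\ell$ cells of $\sigma$, and let $I$ be their rows. Lemma 13 gives $M'\in\mathcal M_u$ which differs from $M$ in at most $4\Lambda^2$ rows of $I$ per column. Either $|M'\cap\sigma|\ge\ell$, or $\ell$ of the $2\ell$ cells lie outside $M'$.

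For fixed $M'$ the first alternative has probability at most
$$\binom{|M'|}{\ell}\Big(\frac2m\Big)^\ell\le\Big(\frac{2e}{50}\Big)^\ell\le e^{-2\ell}.$$

In the second alternative consider these $\ell$ cells. Draw an arc from $(i,j)$ to another cell $(i',j')$ when $M$ and $M'$ differ at $(i,j')$. In-degrees are at most $4\Lambda^2$, so every subgraph has a vertex of degree at most $8\Lambda^2$. The graph can therefore be properly colored with $q=\lfloor9\Lambda^2\rfloor$ colors. Each color class belongs to $\mathcal G(M')$, with witness $M$. By Corollary 11 and the lower bound on $\ell$, for fixed $M'$ such a configuration exists with probability at most $e^{-2\ell}$.

A union bound over $\mathcal M_u$ finishes the proof. ■

**Proof of Theorem 3 (i)** By Theorem 2 it suffices to bound $\Delta_m(\mathcal H,\mu\otimes\nu)$. Draw $x_1,\dots,x_m$ from $\mu$, $x'_1,\dots,x'_m$ from $\nu$ and a uniform permutation $\sigma$, all independently. The pairs $(x_i,x'_{\sigma(i)})$ form a sample from $\mu\otimes\nu$, and the matrices $(f(x_i,x'_j))_{ij}$ form a tame family $\mathcal M$. By Lemma 5 (i),
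$$m\Delta_m\le\mathbb E\max_{M\in\mathcal M}\big(|M\cap\sigma|-|M|/m\big)+C\sqrt{vm}.$$

Condition on the points, and apply Lemma 13 with $I=[m]$ and $u=\lceil m^{1/3}\rceil$. Each $M$ differs from some $M'\in\mathcal M_u$ in at most $\Lambda m^{5/3}$ cells, and
$$|M\cap\sigma|-|M|/m\le\big(|M'\cap\sigma|-|M'|/m\big)+\Lambda m^{2/3}+|(M\setminus M')\cap\sigma| .$$
By (5) the first term has expected maximum at most $C\sqrt\Lambda\,m^{2/3}$.

For fixed $M'$ the sets $M\setminus M'$ which arise here form a tame family. Indeed, if they gave all permutation matrices on a subgrid, then $M'$ would vanish there, and the matrices $M$ would give them too. Take $\ell=\lceil C_k\Lambda^2m^{k/(k+1)}\rceil$. Since $k/(k+1)\ge2/3$, for large $C_k$ we have $\ell\ge50\Lambda m^{2/3}$ and $\ell\ge\Lambda u+\ln m$. By Lemma 14 and a union bound over $M'$, the last term has expected maximum at most $2\ell+2me^{\Lambda u-\ell}\le2\ell+2$.

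Hence $\Delta_m\le C_k\Lambda^2m^{-1/(k+1)}$. ■

### 6.2 The Lower Bound

**Proof of Theorem 3 (ii)** *The class.* Take the sets $\Gamma_n$ of Lemma 12 for all even $n$, on disjoint sets of rows and columns. Let $\mathcal X$ consist of all these rows and columns and one further point $o$. For a good matching $W$ of some $\Gamma_n$ let $f_W$ be the equivalence relation which joins the row and the column of each cell of $W$, and has no other nontrivial classes. Let $\mathcal H$ be the class of all $f_W$.

A slice at $a$ contains $a$ and at most one other point, so the slice dimension is $1$. Suppose that $a_1,\dots,a_k,b_1,\dots,b_k$ carried all permutation matrices. These $2k$ points would be distinct, and would form a full subgrid of some $\Gamma_n$ up to transposition. A good matching would then span this subgrid, which is impossible. So the matching dimension is at most $d$.

*A hidden cell.* Fix an even $n$ and put $p=n^{-1/k}$. Let $G_\ell$ be the number of ordered good matchings with $\ell$ cells. Lemma 12 gives $G_n\ge(pn^2/e^4)^n$ and $G_{n/2}\le(3pn^2)^{n/2}$. With $c_0=1/(3e^8)$ there is therefore some $\ell\in(n/2,n]$ such that $G_\ell/G_{\ell-1}\ge c_0pn^2$.

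For a good matching $W'$ with $\ell-1$ cells let $A(W')$ be the set of cells which extend it to a good matching with $\ell$ cells. The average size of $A(W')$ is $G_\ell/G_{\ell-1}$. Choose $(W',w)$ uniformly subject to $w\in A(W')$, and put $W=W'\cup\{w\}$. Given $W$, the cell $w$ is uniform in $W$. The matchings with less than half the average number of extensions account for at most half of all choices, so
$$\Pr\{|A(W')|\ge c_0pn^2/2\}\ge1/2.\tag{13}$$

Now let $n$ be the least even integer above $C_0m^{k/(k+1)}$. Since $(2k-1)/(k+1)\ge1$, a large absolute constant $C_0$ ensures $c_0pn^2/2\ge4m$ and $n\ge\sqrt m$.

*The task.* Give weight $1$ to each of the $2n$ rows and columns of $\Gamma_n$ and weight $2\sqrt m$ to $o$, and normalize. The categories are the classes of $f_W$. Then $f_W$ has risk zero, and the input distribution does not depend on $W$.

Among the similar pairs, each ordered pair other than $(o,o)$ has conditional probability $\alpha=1/(4m+2n+2\ell)$. Among the dissimilar pairs, each ordered pair not involving $o$ has the same conditional probability $\alpha'\ge1/(16n^2)$. The normalizing constants depend on $W$ only through $\ell$. Hence a sample $S$ from the balanced oracle has the same likelihood under all $W$ consistent with it.

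*The risk.* Let $E$ be the event that the inequality in (13) holds and $w$ does not occur in $S$ in either order. The cell $w$ occurs with probability at most $m\alpha\le1/4$, so $\Pr(E)\ge1/4$. Given $E$, $W'$ and $S$, the cell $w$ is uniform on the set $A'$ of cells of $A(W')$ which do not occur in $S$. Moreover $|A'|-1\ge c_0pn^2/4$.

Let $\bar g$ be the average of $g_S$ over $A'$. Because $w$ is uniform in $W$ given $(W,S)$,
$$\begin{aligned}2\,\mathbb ER(g_S)&\ge\mathbb E\Big[1_E\Big(\alpha\ell\,(1-g_S(w))+\alpha'\sum_{z\in A'\setminus\{w\}}g_S(z)\Big)\Big]\\&=\mathbb E\Big[1_E\big(\alpha\ell\,(1-\bar g)+\alpha'(|A'|-1)\,\bar g\big)\Big]\\&\ge c\min\{n/m,\ n^{-1/k}\}\ \ge\ c\,m^{-1/(k+1)}.\end{aligned}$$
Some $W$ attains this average, which proves the claim for tasks.

In these tasks $\gamma=(4m+2n+2\ell)/(2\sqrt m+2n)^2\le1/2$, and the input distribution is known. The reduction of Section 4.2 therefore carries the lower bound over to $\mathcal E_m(\mathcal H,\Pi)$. ■

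## 7. Related Work

The usual bounds for similarity learning control the hypothesis class on all pairs. This is true of Maurer (2008). It is also true of the optimal VC bounds for contrastive triplets by Alon et al. (2024) and Arvanitakis et al. (2026), where the distribution of examples is arbitrary. Bar-Hillel et al. (2005) discard dissimilar pairs on the strength of a counting argument, and identity (11) gives a sense in which unlabeled inputs can replace them.

Theorem 1 should be compared with two classical results. Vapnik (1998) shows that strict consistency of empirical risk minimization is equivalent to one-sided uniform convergence under the full data distribution. Theorem 1 concerns all learners, and only the distribution belonging to one label. Benedek and Itai (1991) characterize learnability by metric entropy when the whole input distribution is known. That characterization fails for families of distributions (Dudley et al., 1994; see also Hopkins et al., 2023), whereas Theorem 1 covers every family of impostor laws when the class is closed under complements. A known reference measure also appears in the estimation of minimum volume sets (Scott and Nowak, 2006), where the bounds require uniform convergence under the unknown distribution.

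Lemma 7 is a hybrid argument. Such arguments were used to turn refutation into learning by Vadhan (2017) and by Kothari and Livni (2018). They interpolate between true and random labels, while we interpolate between the similar and the dissimilar examples. Proposition 9 adapts the method of Cover (1965), developed as random playout by Rakhlin et al. (2012). Step 1 of Section 3.3 is the usual combination of local packings with Fano's inequality (see Yang and Barron, 1999). Step 3 uses the entropy inequality in the manner of Russo and Zou (2016).

The slice dimension was introduced by Livni and Mansour (2019) as the graph VC-dimension. Coregliano and Malliaris (2024) show that it governs learning from induced subgraphs, and Holzman et al. (2026) use it for uniform estimation in product spaces. The latter also use the class of all permutation matrices as an example on which the ordinary empirical mean fails. In these works the entire distribution has product structure. Our similar pairs may be singular with respect to every product measure, and Theorem 3 shows that this changes the exponent of the learning curve.

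For $k=2$ the sets in Theorem 4 are the reverse-free sets of Füredi et al. (2010), and the exponent $1/2$ was established by Cibulka (2013). We know of no earlier determination of the exponent for $k\ge3$. The iteration of containers follows the scheme of Morris and Saxton (2016). The random subgrid in Lemma 10 is the conditionally independent sampling familiar from entropy proofs of Sidorenko-type inequalities (Szegedy, 2014).

## 8. Conclusion

When similar pairs are arbitrary, the difficulty of learning similarity is the difficulty of not overfitting the dissimilar ones. This holds for every class and every sample size, up to one logarithm and a term of order $m^{-1/2}$, and it is exact in the sequential setting. For independent impostors the worst-case exponent is $1/(d+2)$.

The results concern expected risk and sample size. Evaluating the learner requires optimization over the hypothesis class, and we make no claim of computational efficiency. We have also not determined which of the logarithms, or what dependence on the slice dimension, is necessary.

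## Appendix A. Notation Table

| Notation | Description | Section |
|---|---|---|
| $\rho$, $Q$ | pair oracle and its impostor law | 1.1 |
| $R(g)$ | error probability of a verifier | 1.1 |
| $\mathcal E_m(\mathcal H,\mathcal Q)$ | minimax excess risk | 1.1 |
| $\Delta_m(\mathcal H,Q)$ | one-sided deviation | 1.2 |
| $\Pi$, $D_m(\mathcal H)$ | product measures, supremum of $\Delta_m$ over them | 1.3 |
| $v$, $d$ | slice and matching dimensions | 1.3 |
| $\Phi$ | best penalized score of a multiset of pairs | 3.1 |
| $\Lambda$ | $(v+1)\ln(m+1)$ | 6.1 |
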